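# Safe Recursion Schemes, the MSO Logic, and Limit Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A countable structure is a *limit* of a class $\mathcal C$ if each of its finite substructures embeds in a member of $\mathcal C$. The unbounding quantifier $\mathsf U$ asks whether a definable class of finite sets has an infinite limit. We prove that for safe higher-order recursion schemes one may ask any MSO question about limits: if $\mathcal C$ is MSO-interpreted, with set parameters, in the tree generated by a safe scheme, then the MSO theory of its limits is decidable. In particular, MSO is decidable on the topological closure of every safe higher-order language of words or trees.

For safe schemes we also obtain a decidable extension of MSO+$\mathsf U^{\mathsf{fin}}$ by a limit quantifier, with reflection and effective selection. Safety cannot be dropped: the limits of the tree generated by one fixed scheme of order 3 have an undecidable MSO theory.

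## 1. Introduction

*Higher-order recursion schemes* (*schemes* for short) are typed grammars that model functional programs. A scheme describes a single, usually infinite, tree. Schemes obeying a syntactic restriction called *safety* correspond to higher-order pushdown automata [KNU02] and to the Caucal hierarchy [Cau02, CW03]. Their nondeterministic variant defines the safe higher-order languages, starting with the regular, context-free, and indexed ones.

The MSO theory of the generated tree is decidable. This was shown first for safe schemes [KNU02] and then for all schemes [Ong06]. Moreover, one can mark the nodes satisfying a formula (*reflection* [BCOS10]), or a set witnessing an existential formula (*effective selection* [CS12]), and obtain again a tree generated by a scheme.

Later work went beyond MSO, to questions of boundedness. Simultaneous unboundedness of several letters is decidable [HKO16, CPSW16]. Parys [Par20] proved decidability for MSO+$\mathsf U^{\mathsf{fin}}$. This logic has the quantifier $\mathsf U X.\varphi$ of Bojańczyk [Boj04], which says that $\varphi$ holds for arbitrarily large finite sets, and it allows this quantifier when all free variables denote finite sets. Badyl and Parys [BP24] treated weak MSO with a version of $\mathsf U$ for tuples. Barozzini, Clemente, Colcombet, and Parys [BCCP22] treated alternating B-automata on safe schemes.

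Unboundedness says that a family of finite objects approximates some infinite object. In this paper we ask *which* infinite objects are approximated. Call a finite or countably infinite relational structure a *limit* of a class $\mathcal C$ if each of its finite substructures embeds in a member of $\mathcal C$. Equivalently, it is a countable model of the universal first-order theory of $\mathcal C$. For example, the limits of the finite linear orders are all countable linear orders. Our main result is the following.

**Theorem 1.1.** *Given a safe scheme generating a tree $T$, an MSO interpretation $\iota$ (possibly with set parameters), and an MSO sentence $\psi$, one can decide whether some limit of the class $\iota(T)$ satisfies $\psi$.*

In fact we prove a closure property: every level of the Caucal hierarchy, extended with set parameters, is effectively closed under taking limits (Theorem 4.1).

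As a special case, MSO is decidable on the topological closure of a safe higher-order language of words or trees. To see what kind of question this answers, consider the two indexed languages of words $a^{n_1}b\cdots a^{n_k}b$, one with $n_1>\dots>n_k$ and the other with $n_1<\dots<n_k$. They have the same downward closure. Only the second has, in its topological closure, a word with infinitely many letters $b$. This property asks for an infinite sequence of bounds, of which any finitely many can be respected together.

Theorem 1.1 can also be turned into a quantifier. On safe schemes, the resulting logic is decidable and has reflection and effective selection (Theorem 5.3). It contains the logics of [Par20] and [BP24]. Those two logics are decidable for unsafe schemes as well, but for limits the safety assumption is needed.

**Theorem 1.2.** *There is an unsafe scheme of order 3, generating a tree $T$, such that it is undecidable whether a given MSO sentence holds in some limit of $\{T\}$.*

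Some low-order cases of Theorem 1.1 are classical. Rabin [Rab69] decided the MSO theory of countable linear orders. Courcelle studied countable graphs whose finite subgraphs have bounded clique-width [Cou04], and countable generalized trees [Cou17]. Boasson and Nivat [BN80] described the infinite words in the closure of a context-free language. We know of no such result for higher orders. Compactness has also been applied to boundedness through profinite words and trees [Tor12, Boj14]. A profinite limit satisfies the MSO sentences that hold in almost all of its approximants. Here, in contrast, sentences are evaluated in the limit itself.

Our proof reduces the order by passing to two-way walks, as in [KNU02, CW03, BCCP22]. It uses the composition method [FV59, She75] and the compatibility of unfolding with MSO [CW98]. We describe a limit by an infinite recursive decomposition, a rooted variant of the Steiner-closed search trees from the theory of data structures [BCI+20, BK22]. The main step shows that enough decompositions for the tree of walks can be produced by a single unfolding from decompositions of the underlying tree.

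Section 2 contains definitions. Section 3 introduces decompositions, and Section 4 proves Theorem 1.1. Section 5 gives extensions, and Section 6 proves Theorem 1.2.

## 2. Preliminaries

Structures have finite relational signatures, are nonempty and at most countable, and are considered up to isomorphism. Substructures are induced, and an embedding is an isomorphism onto a substructure. We write $\mathrm{Lim}(\mathcal C)$ for the class of limits of $\mathcal C$.

**Trees.** Fix finite sets $A$ of *directions* and $\Sigma$ of *letters*. A *tree* $T$ is a function from a nonempty prefix-closed subset of $A^*$ to $\Sigma$. As a structure, it has a child relation for each direction and a unary relation for each letter. The subtree starting at $u$ is $T{\restriction}_u$. Every node is its own ancestor. The *meet* of two nodes is their deepest common ancestor.

A *coloring* of $T$ adds to the letter of each node a second component, taken from a finite set. A *marking* is a coloring in which the colors are defined by fixed MSO formulae with one free node variable. We view a tree with distinguished nodes or sets, such as $(T,\bar X)$, as a coloring of $T$. A formula with free variables thus becomes a sentence about colorings, and its *rank* is the quantifier rank of that sentence.

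**Interpretations and unfoldings.** An *interpretation* $\iota$ consists of an MSO formula $\delta(x,\bar X)$ and of an MSO formula $\varphi_R(\bar x,\bar X)$ for each output relation $R$. The set variables $\bar X$ are its *parameters*. Every valuation of the parameters for which $\delta$ defines a nonempty set gives an output structure on this set. We write $\iota(\mathcal C)$ for the class of all outputs on members of $\mathcal C$. Interpretations are closed under composition. They can also filter a class by a sentence, added as a conjunct to $\delta$.

A *graph* is a structure with unary and binary relations and a distinguished root. Its *unfolding* $\mathrm{Unf}(G)$ consists of the finite paths from the root, where a path records the relation used in each step. A path inherits the labels of its last vertex and is connected to its one-step extensions. The following fact is immediate for interpretations, and is due to Courcelle and Walukiewicz for unfoldings.

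**Fact 2.1** ([CW98])**.** *Let $\Phi$ be a composition of interpretations and unfoldings. For every MSO sentence $\psi$ one can compute an MSO sentence that holds in a structure $\mathfrak A$ exactly when some member of $\Phi(\mathfrak A)$ satisfies $\psi$.*

A class has *level* $0$ if it is a finite class of finite structures. It has level $n+1$ if it equals $\iota(\mathrm{Unf}(\mathcal G))$ for an interpretation $\iota$ and a class of graphs $\mathcal G$ of level $n$. Classes are given to algorithms by such descriptions. Every level is closed under interpretations. By Fact 2.1, it is decidable whether a class of some level contains a model of a given sentence.

If we start from a single finite structure and use no parameters, we obtain the *Caucal structures* of level $n$.

**Recursion schemes.** Sorts are built from $\mathsf o$ using $\to$. The sort $\mathsf o$ has order $0$, and $\alpha\to\beta$ has order $\max(\mathrm{ord}(\alpha)+1,\mathrm{ord}(\beta))$. A scheme defines finitely many nonterminals by mutually recursive simply-typed lambda-terms with node constructors. It generates the Böhm tree of its starting nonterminal; see [Par20]. Its order is the maximal order of a nonterminal. Roughly speaking, safety forbids arguments that contain a variable of order lower than their own. We use it only through the following fact.

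**Fact 2.2** ([KNU02, Cau02, CW03])**.** *The tree generated by a safe scheme of order $n$ is a Caucal structure of level $n+1$. Conversely, every ranked tree that is a Caucal structure is generated by a safe scheme. Both translations are effective.*

**Walks and towers.** A *move* in a tree $T$ goes to the child in a direction $d\in A$, goes to the parent, or is one of two *idle* moves $\mathtt 0,\mathtt 1$, which stay in place. For a node $u$, the tree $W(T,u)$ has moves as its directions. Its nodes are the finite sequences of moves that can be performed from $u$. A sequence ending in $v$ is said to lie *over* $v$, and it carries the letter of $v$. The subtree of $W(T,u)$ at a node over $v$ is therefore $W(T,v)$. We put $W(T)=W(T,\varepsilon)$. Notice that $W(T,u)$ is the unfolding of a graph interpreted in $(T,u)$.

A *tower* of level $0$ is a finite class of finite trees. A tower of level $n+1$ is given by a tower $\mathcal K$ of level $n$, a set of colors, and an MSO sentence $\theta$. It consists of all colorings of the trees $W(T)$, for $T\in\mathcal K$, that satisfy $\theta$. The colorings of members of a tower that satisfy a given sentence again form a tower of the same level.

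Similarly, a *generator* of level $0$ is a finite tree, and a generator of level $n+1$ is a marking of $W(T)$ for a generator $T$ of level $n$. The next normal form is in the spirit of [CW03]. We prove it in Appendix A.

**Fact 2.3.** *Every class of level $n$ is the image of a tower of level $n$ under an interpretation without parameters. The Caucal structures of level $n$ are exactly the images of generators of level $n$ under such interpretations. The translations are effective.*

## 3. Decompositions and presentations

In this section we describe limits by ordinary infinite trees, called codes.

A *context* is a tree in which exactly one leaf, the *hole*, carries a special letter $\square$. The *trivial* context consists of the hole alone. A *piece* is a tree or a context. We write $B[B']$ for the result of putting a piece $B'$ in place of the hole of a context $B$. We write $\sigma\langle B_d\rangle_{d\in E}$ for the piece with root letter $\sigma$ and with $B_d$ attached in each direction $d\in E$; here at most one $B_d$ may be a context.

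The *$k$-type* of a piece is the set of MSO sentences of rank at most $k$ that it satisfies, where the root and the hole are named by constants.

**Fact 3.1** ([FV59, She75, Rab69])**.** *Over fixed directions and letters there are finitely many $k$-types. They can be listed effectively, each with a sentence defining it. The $k$-types of $B[B']$ and of $\sigma\langle B_d\rangle_{d\in E}$ are computable from the $k$-types of the parts, together with $\sigma$ and $E$.*

We may thus apply both operations to types.

A piece $B$ can be *split* at a node $x$ other than the hole, provided that $x$ is an ancestor of the hole when $B$ is a context. Splitting writes $B$ as $B_\star[\sigma\langle B_d\rangle_{d\in E}]$, where the hole of $B_\star$ is at $x$.

A *decomposition* of a tree $T$ is a tree with directions $A\cup\{\star\}$ whose nodes $z$ carry pieces $B_z$, with $B_\varepsilon=T$. Each node is either a leaf or *inner*. At an inner node $z$, the piece $B_z$ is split at a node $x_z$, and the children $z\star$ and $zd$ carry the resulting parts. We say that $x_z$ is *exposed*. We regard each piece as located in $T$, and we do not count the hole among its nodes. Then $x_z$ belongs to $B_y$ exactly when $y$ is an ancestor of $z$. In particular, the nodes $x_z$ are distinct.

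The *$k$-code* of a decomposition keeps its shape, the $k$-type $\tau(z)$ of every piece $B_z$, and the letter $\sigma(z)$ of every node $x_z$. More generally, we call any tree labeled in this way a $k$-code if $\tau(\varepsilon)$ is the type of a tree and every inner node satisfies
$$\tau(z)=\tau(z\star)\big[\sigma(z)\langle\tau(zd)\rangle_d\big].\tag{1}$$
A *prefix* of a code is obtained by keeping a finite ancestor-closed set of inner nodes as inner, and turning the minimal remaining nodes into leaves.

In a code we define three partial functions, all undefined at the root:
$$\begin{aligned}
\mathrm{top}(zd)&=z, & \mathrm{dir}(zd)&=d, & \mathrm{bot}(zd)&=\mathrm{bot}(z)\ \text{ if $\tau(zd)$ is a context type},\\
\mathrm{top}(z\star)&=\mathrm{top}(z), & \mathrm{dir}(z\star)&=\mathrm{dir}(z), & \mathrm{bot}(z\star)&=z.
\end{aligned}$$
In a decomposition, $B_z$ hangs below $x_{\mathrm{top}(z)}$ in direction $\mathrm{dir}(z)$, or starts at the root of $T$ when $\mathrm{top}(z)$ is undefined. The value $\mathrm{bot}(z)$ is defined exactly for contexts, and then the hole of $B_z$ is at $x_{\mathrm{bot}(z)}$.

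For an inner node $z$, let $\mathrm{bag}(z)$ consist of $z$ and those of $\mathrm{top}(z),\mathrm{bot}(z)$ that are defined. For every child $c$ of $z$, the nodes $\mathrm{top}(c)$ and $\mathrm{bot}(c)$, when defined, belong to $\mathrm{bag}(z)$. Bags have the usual separation property.

**Lemma 3.2.** *Let $y\ne z$ be inner nodes of a decomposition of $T$, and let $y'$ be the neighbor of $y$ on the path to $z$. If $s\in\mathrm{bag}(y)$, then every walk in $T$ between $x_s$ and $x_z$ visits $x_t$ for some $t\in\mathrm{bag}(y)\cap\mathrm{bag}(y')$.*

*Proof.* Let $c$ be the one of $y,y'$ that is a child of the other. The nodes $\mathrm{top}(c)$ and $\mathrm{bot}(c)$ belong to both bags, and a walk can enter or leave $B_c$ only through $x_{\mathrm{top}(c)}$ or $x_{\mathrm{bot}(c)}$. If $c=y'$, then $x_z$ belongs to $B_c$ and $x_s$ does not. If $c=y$, then $x_z$ does not belong to $B_c$. In this case either $s\in\{\mathrm{top}(c),\mathrm{bot}(c)\}$, or $s=c$ and $x_s$ belongs to $B_c$. ∎

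Next, properties of exposed nodes can be read from the code.

**Lemma 3.3.** *For every formula $\varphi(x_1,\dots,x_r)$ of rank at most $k$ one can compute an MSO formula $\widehat\varphi$ with the following property. Suppose that a prefix of a $k$-code $C$ is the code of a decomposition of $T$, and that $z_1,\dots,z_r$ are inner nodes of this prefix. Then $C\models\widehat\varphi(z_1,\dots,z_r)$ if and only if $T\models\varphi(x_{z_1},\dots,x_{z_r})$.*

*Proof.* Color $T$ so as to distinguish $x_{z_1},\dots,x_{z_r}$. If $y$ is not an ancestor of any $z_j$, then $B_y$ contains no distinguished node, so $\tau(y)$ determines its colored type. For the finitely many ancestors of the nodes $z_j$, the colored types are determined bottom-up by Fact 3.1. The formula $\widehat\varphi$ guesses these types, verifies the composition at each ancestor, and checks that the type at the root implies $\varphi$. ∎

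We now allow decompositions of sequences of trees. Fix a nonprincipal ultrafilter on $\mathbb N$, and read "for most $i$" as "for a set of $i$ belonging to the ultrafilter". A *virtual tree* over a class $\mathcal K$ is a sequence $\mathbf T=(T_i)_{i\in\mathbb N}$ of members of $\mathcal K$. Its nodes and pieces are sequences of nodes and pieces of the trees $T_i$, identified when they agree for most $i$. In other words, we work in the ultraproduct.

Ancestors, meets, and splits are defined coordinatewise, for most $i$. Letters, types, and sets of directions range over finite sets, so each takes a single value for most $i$. Hence decompositions of $\mathbf T$, finite or infinite, and their codes are defined just as before. Every prefix of such a code is, for most $i$, the code of the corresponding decomposition of $T_i$. By Lemma 3.3, the code $C$ of a decomposition of $\mathbf T$ satisfies
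$$C\models\widehat\varphi(z_1,\dots,z_r)\iff T_i\models\varphi(x_{z_1,i},\dots,x_{z_r,i})\text{ for most }i,\tag{2}$$
where $x_{z,i}$ is the $i$-th coordinate of $x_z$.

A class $\mathcal P$ of $k$-codes is a *$k$-presentation* of a class of trees $\mathcal K$ if it satisfies two conditions.

- **Soundness.** Every prefix of a code in $\mathcal P$ is the code of a decomposition of some tree in $\mathcal K$.
- **Completeness.** For every virtual tree $\mathbf T$ over $\mathcal K$ and every countable set $X$ of its nodes, some decomposition of $\mathbf T$ exposes all of $X$ and has its code in $\mathcal P$.

Completeness asks for just one decomposition exposing $X$, and this freedom will be essential. By relabeling codes, a $k$-presentation of $\mathcal K$ gives a $k'$-presentation for every $k'\le k$. In the same way it gives a $k$-presentation of any class obtained from $\mathcal K$ by renaming letters, injectively or not.

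**Lemma 3.4.** *Let $\iota$ be an interpretation without parameters whose formulae have rank at most $k$. One can compute an interpretation $\widehat\iota$ such that $\widehat\iota(\mathcal P)=\mathrm{Lim}(\iota(\mathcal K))$ whenever $\mathcal P$ is a $k$-presentation of $\mathcal K$.*

*Proof.* The interpretation $\widehat\iota$ uses one parameter to choose, as its universe, any nonempty set of inner nodes satisfying $\widehat\delta$. It defines each relation $R$ by $\widehat{\varphi_R}$.

A finite substructure of an output lies within a prefix of a code. By soundness and Lemma 3.3, the map $z\mapsto x_z$ embeds it in $\iota(T)$ for some $T\in\mathcal K$. So every output is a limit.

Conversely, let $a_0,a_1,\dots$ enumerate a limit $\mathfrak A$, with repetitions if it is finite. For each $i$ choose $T_i\in\mathcal K$ and an embedding $e_i$ of $\{a_0,\dots,a_i\}$ in $\iota(T_i)$. Each $a_j$ gives a node $(e_i(a_j))_{i\ge j}$ of the virtual tree $(T_i)_i$, and distinct elements give distinct nodes. By completeness, a decomposition with code in $\mathcal P$ exposes all of them. By (2), the corresponding inner nodes form an output isomorphic to $\mathfrak A$. ∎

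## 4. Proof of the main theorem

We prove the following statement, which implies Theorem 1.1 by Facts 2.1 and 2.2.

**Theorem 4.1.** *If $\mathcal C$ is a class of level $n$, then so is $\mathrm{Lim}(\mathcal C)$, effectively.*

The work is done by a lemma that transfers presentations to trees of walks.

**Lemma 4.2.** *Given a set of colors, a sentence $\theta$, a formula $\rho(x)$, and a number $k$, one can compute a number $\ell_0$ and, for each $\ell\ge\ell_0$, an operation $\Phi=\iota_2\circ\mathrm{Unf}\circ\iota_1$ with the following property.*

*Let $\mathcal K$ be a class of trees such that $\rho$ defines a single node $r_T$ in each $T\in\mathcal K$. Let $\mathcal K'$ consist of the colorings of the trees $W(T,r_T)$, for $T\in\mathcal K$, that satisfy $\theta$. If $\mathcal P$ is an $\ell$-presentation of $\mathcal K$, then $\Phi(\mathcal P)$ is a $k$-presentation of $\mathcal K'$.*

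Theorem 4.1 follows quickly. We claim that every tower of level $n$ has, for each $k$, a computable $k$-presentation of level $n$. At level $0$ take the codes of all decompositions of its members. This is complete, because a virtual tree over a finite class of finite trees is just one of these trees, and splitting every piece at its root exposes all nodes. The induction step is Lemma 4.2, with $\rho$ defining the root. It remains to apply Fact 2.3 and Lemma 3.4.

The rest of this section proves Lemma 4.2. We may assume that $k$ is at least the rank of $\theta$.

**Plans.** Let $u,v$ be nodes of a tree $T$, and let $d$ be a move possible at $u$. A *$(u,d)$-piece* is a coloring of $W(T,u){\restriction}_d$. A *$(u,d,v)$-piece* is a context obtained from a $(u,d)$-piece by replacing the subtree at some node over $v$ with the hole.

For a $k$-type $\tau$ of a tree, let $R_{\tau,d}(u)$ say that there is a $(u,d)$-piece of type $\tau$. For a $k$-type $\tau$ of a context, let $R_{\tau,d}(u,v)$ say that there is a $(u,d,v)$-piece of type $\tau$. These are MSO properties of $W(T,u)$ with the nodes over $v$ distinguished. By Fact 2.1, they are expressed by MSO formulae on $T$.

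Let $\ell_0$ bound the ranks of these formulae, of $\rho$, and of the formulae describing the letter of a node and the moves possible there. Let $\ell\ge\ell_0$. When we apply one of these formulae to inner nodes of an $\ell$-code, we mean its translation from Lemma 3.3.

A *plan* over an $\ell$-code $C$ is a $k$-code $D$, for the directions and letters of $\mathcal K'$, together with a map $\pi$ from the inner nodes of $D$ to the inner nodes of $C$, such that:

- **(P1)** The root of $D$ is inner, its type implies $\theta$, and $\pi(\varepsilon)$ satisfies $\rho$. The node $\star$ is a leaf with the type of the trivial context.
- **(P2)** For every inner node $z$, the first component of $\sigma(z)$ is the letter of $\pi(z)$, and $zd$ is a node of $D$ exactly for the moves $d$ possible at $\pi(z)$.
- **(P3)** Every node $z\notin\{\varepsilon,\star\}$ satisfies $R_{\tau(z),\mathrm{dir}(z)}(\pi(\mathrm{top}(z)))$ if $\tau(z)$ is a tree type, and $R_{\tau(z),\mathrm{dir}(z)}(\pi(\mathrm{top}(z)),\pi(\mathrm{bot}(z)))$ otherwise.
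- **(P4)** For every inner node $z$, the set $\pi(\mathrm{bag}(z))$ is contained in a single bag of $C$.

By (P1), $\mathrm{top}(z)$ is defined for all the nodes considered in (P3). Let $\mathcal P'$ consist of the codes $D$ of all plans over members of $\mathcal P$. We show that $\mathcal P'$ is sound, complete, and of the form $\Phi(\mathcal P)$. Conditions (P1)–(P3) give soundness. Condition (P4) is what allows us to produce plans by an unfolding.

**Soundness.** Let $(D,\pi)$ be a plan over $C\in\mathcal P$, and let $F$ be a prefix of $D$. Enlarging $F$ if necessary, assume that its root is inner. Choose a prefix of $C$ in which $\pi(z)$ is inner for every inner node $z$ of $F$. This prefix is the code of a decomposition of some $T\in\mathcal K$. We identify each such $\pi(z)$ with the node of $T$ that it exposes. By Lemma 3.3, the statements about these nodes in (P1)–(P3) are true in $T$.

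Going up from the leaves of $F$, we construct for each $z\notin\{\varepsilon,\star\}$ a piece $B_z$ of type $\tau(z)$. It will be a $(\pi(\mathrm{top}(z)),\mathrm{dir}(z))$-piece or a $(\pi(\mathrm{top}(z)),\mathrm{dir}(z),\pi(\mathrm{bot}(z)))$-piece, as appropriate. For a leaf, such a piece exists by (P3). For an inner node we put
$$B_z=B_{z\star}\big[\sigma(z)\langle B_{zd}\rangle_d\big].$$
The hole of $B_{z\star}$ lies over $\pi(z)$. By (P2), the piece inserted there is a coloring of $W(T,\pi(z))$, with a hole over $\pi(\mathrm{bot}(z))$ if $\tau(z)$ is a context type. Thus $B_z$ has the required form, and its type is $\tau(z)$ by (1).

Finally, $\sigma(\varepsilon)\langle B_d\rangle_d$ is a coloring of $W(T,r_T)$ of type $\tau(\varepsilon)$. By (P1) it belongs to $\mathcal K'$. By construction it has a decomposition with code $F$.

**Completeness.** Let $\mathbf T'=(T'_i)_i$ be a virtual tree over $\mathcal K'$, and let $X$ be a countable set of its nodes. We may assume that $X$ contains the root and is closed under meets. Choose $T_i\in\mathcal K$ such that $T'_i$ is a coloring of $W(T_i,r_{T_i})$, and put $\mathbf T=(T_i)_i$. Every node $x$ of $\mathbf T'$ lies over a node $p(x)$ of $\mathbf T$.

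Take a decomposition of $\mathbf T$ that exposes $p(X)$ and has its code $C$ in $\mathcal P$. We identify the inner nodes of $C$ with the nodes that they expose.

Call a finite decomposition of $\mathbf T'$ *good* if:

- its first split is at the root of $\mathbf T'$;
- every exposed node is an ancestor of a member of $X$; and
- $\pi(z)=p(x_z)$ defines a map to the inner nodes of $C$ that satisfies (P4).

The decomposition consisting of the first split alone is good.

*Claim. For every $x\in X$, each good decomposition extends to a good decomposition that exposes $x$.*

Suppose that $x$ is not exposed. Then it belongs to the piece $B$ of a leaf. Let $t$ be the exposed node below which $B$ hangs. If $B$ is a context, let $b$ be the exposed node at its hole; otherwise ignore all references to $b$. By (P4) for the parent of the leaf, $p(t)$ and $p(b)$ belong to $\mathrm{bag}(y)$ for some inner node $y$ of $C$.

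*Case 1: $B$ is a tree, or $x$ is an ancestor of $b$.* We use induction on the distance in $C$ from $y$ to $p(x)$. If $p(x)\in\mathrm{bag}(y)$, we split $B$ at $x$, and $y$ witnesses (P4).

Otherwise, let $y'$ be the neighbor of $y$ on the path to $p(x)$, and let $Z=\mathrm{bag}(y)\cap\mathrm{bag}(y')$. In most coordinates, the path from $t$ to $x$ lies over a walk from $p(t)$ to $p(x)$. By Lemma 3.2 this walk visits $Z$. Since $Z$ is finite, one fixed member of $Z$ is visited in most coordinates. This gives a node $t'$ on the path from $t$ to $x$ with $p(t')\in Z$. Likewise there is a node $b'$ on the path from $x$ to $b$ with $p(b')\in Z$. Neither node equals $x$, because $p(x)\notin\mathrm{bag}(y)$.

Split at $t'$, unless $t'=t$. Then split at $b'$, unless $b'=b$. Both splits are legal, and $y$ witnesses (P4) for both. The newly exposed nodes are ancestors of $x$ or of $b$, so the decomposition remains good. Now $x$ lies in a piece delimited by $t'$ and $b'$, whose images belong to $\mathrm{bag}(y')$. The induction hypothesis applies.

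*Case 2: $B$ is a context and $x$ is not an ancestor of $b$.* Choose $x'\in X$ of which $b$ is an ancestor. Since $b$ is not an ancestor of $x$, the meet $m$ of $x$ and $b$ equals the meet of $x$ and $x'$. Hence $m\in X$. The node $m$ belongs to $B$ and is an ancestor of $b$, so Case 1 exposes it, using only splits on the path to $b$. After that, $x$ lies in a piece without a hole that hangs below $m$, and Case 1 applies again. This proves the claim.

Apply the claim to the members of $X$ one after another, and take the union of the resulting decompositions. It exposes $X$. Its code, with the map $\pi(z)=p(x_z)$, satisfies (P4) by construction. Conditions (P1)–(P3) are witnessed in most coordinates by the actual nodes and pieces of $T'_i$, so they hold in $C$ by (2). The code therefore belongs to $\mathcal P'$.

**Producing plans by an unfolding.** To each inner node $z$ of a plan attach a node $y(z)$ of $C$ that witnesses (P4), and a *tag*. The tag lists $\tau(z)$, $\sigma(z)$, $\mathrm{dir}(z)$, and the directions and types of the children of $z$. For each of $z,\mathrm{top}(z),\mathrm{bot}(z)$ that is defined, it also says which of $y(z),\mathrm{top}(y(z)),\mathrm{bot}(y(z))$ is its image under $\pi$. There are finitely many tags, and we keep only those that obey (1).

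The tag and $y(z)$ determine $\pi$ on $\mathrm{bag}(z)$. Condition (P2) for $z$ and condition (P3) for its children mention only these values. For a fixed tag, they are thus an MSO condition on $y(z)$. At the root we add the requirements of (P1).

Conversely, suppose that tags and nodes $y(z)$ are assigned arbitrarily. They describe a single code and a single map $\pi$ exactly when, for every inner node $z$ and every inner child $c$ of $z$:

- the tag of $c$ has the type and the value of $\mathrm{dir}$ prescribed by the tag of $z$; and
- the data at $z$ and at $c$ give the same images to $\mathrm{top}(c)$ and $\mathrm{bot}(c)$, which lie in both bags.

For fixed tags and a fixed direction from $z$ to $c$, this is an MSO condition on the pair $(y(z),y(c))$.

Let $\iota_1(C)$ be the graph on the nodes of $C$, with the same root and with three kinds of edges:

- an edge labeled $\alpha$ from the root to each $y$ that meets the conditions for the root of a plan with tag $\alpha$;
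- an edge labeled $(\alpha,e,\alpha')$ from $y$ to $y'$ whenever $y'$ meets the conditions for the tag $\alpha'$, and $(y,y')$ meets those for the tags $\alpha,\alpha'$ and the direction $e$;
- a loop labeled $e$ at every vertex, for every direction $e$; these loops represent leaves.

A plan with its attached data is then the same as a set of paths in this graph, built as follows. Start with one edge of the first kind. Whenever a chosen path ends with the tag $\alpha$, choose exactly one extension for each direction $e$ listed in $\alpha$. This is either an edge $(\alpha,e,\alpha')$ or the loop $e$, and a path ending with a loop is not extended. For the node $\star$ the loop must be chosen.

The interpretation $\iota_2$ selects such a subset of the unfolding with a parameter and outputs the code that it describes. Thus $\mathcal P'=\iota_2(\mathrm{Unf}(\iota_1(\mathcal P)))$, which finishes the proof of Lemma 4.2. ∎

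## 5. Extensions

We begin with topological closures. The *closure* of a class of trees $\mathcal K$ consists of the trees that, for every $m$, agree up to depth $m$ with some member of $\mathcal K$.

**Corollary 5.1.** *The closure of a class of trees of level $n$ is effectively a class of level $n$. Moreover, the following classes have decidable MSO theories, uniformly in the scheme:*

1. *the closure of the language of finite trees or words of a nondeterministic safe scheme;*
2. *the closure of the set of subtrees of the tree generated by a safe scheme;*
3. *the set of bi-infinite words all of whose finite factors occur in words of a given safe higher-order language.*

*Proof.* Add unary relations that indicate the root and announce the directions in which each node has children. Among the limits of the resulting class, keep those that are trees, have the root relation at their root, and contain all announced children. This is an MSO condition. An embedding of the first $m$ levels of such a tree must send the root to the root, so it is the identity. Hence, after erasing the added relations, we get exactly the closure, and Theorem 4.1 applies.

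For (1), represent nondeterminism by choice nodes in a single generated tree, as in [Par20]. An interpretation uses a parameter to resolve the choices, checks that the result is a finite terminal tree, and contracts the choice nodes. For (2), a parameter selects the subtree. For (3), view words with the successor relation only. Keep the limits that are connected and in which every element has both a successor and a predecessor. ∎

Next, when a limit with a desired property exists, we can construct one. The argument is the standard use of positional strategies for selection; compare [CS12].

**Theorem 5.2.** *In every nonempty class of level $n$ one can effectively find a Caucal structure of level $n$. In particular, if a limit of a class of level $n$ satisfies an MSO sentence, then one can compute such a limit that is a Caucal structure of level $n$.*

*Proof.* By Fact 2.3, it suffices to find, in every nonempty tower, a member obtained from a generator of the same level by renaming letters. Level $0$ is trivial.

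Consider a tower given by $\mathcal K$ and $\theta$, and take a nondeterministic parity tree automaton for $\theta$. Some coloring of $W(T)$ is accepted exactly when the first player wins the following parity game, whose positions are pairs of a node of $T$ and a state. She chooses a color and a transition, and her opponent chooses a move. If she wins, then she has a positional winning strategy [EJ91], and such a strategy is a coloring of $T$. By Fact 2.1, being winning is an MSO property of this coloring.

The trees of $\mathcal K$ colored with winning strategies therefore form a nonempty tower one level lower, to which we apply the induction hypothesis. The strategy so obtained determines the coloring of $W(T)$ by a deterministic automaton running from the root, and hence by a marking.

The second assertion follows from the first and Theorem 4.1. ∎

We now turn limits into a quantifier. The logic MSO+$\mathsf L^{\mathsf{fin}}$ has variables for nodes, finite sets, and arbitrary sets, all the constructs of MSO, and the construct
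$$\mathsf L[\iota].\psi.$$
Here $\psi$ is an ordinary MSO sentence, and $\iota$ is an interpretation whose formulae belong to MSO+$\mathsf L^{\mathsf{fin}}$. Besides their arguments and the parameters of $\iota$, these formulae may have further free variables $\bar F$. As in [Par20], we require that $\bar F$ range over nodes or finite sets. The construct holds in $(T,\bar F)$ if some limit of $\iota(T,\bar F)$ satisfies $\psi$.

This logic expresses $\mathsf U X.\varphi$. Let $\iota$ output the finite sets satisfying $\varphi$, ordered lexicographically. Let $\psi$ say that the order is infinite, that is, some nonempty subset lacks a least or a greatest element. For the tuple quantifier of [BP24], output the union of the sets, with a unary relation for each of them, and ask that all these relations be infinite. Both translations are correct by first-order compactness.

**Theorem 5.3.** *Let $T$ be the tree generated by a given safe scheme, and let $\varphi$ be a given formula of MSO+$\mathsf L^{\mathsf{fin}}$.*

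1. *If $\varphi$ is a sentence, one can decide whether it holds in $T$.*
2. *If $\varphi$ has one free node variable, one can construct a safe scheme generating $T$ with the nodes satisfying $\varphi$ marked.*
3. *If $\varphi$ has one free set variable and some set satisfies it, one can construct a safe scheme generating $T$ with one such set marked.*

An *enrichment* of a generator $T$ is a generator of the same level from which $T$ is obtained by renaming letters. Codes are trees, so they have types of their own. We write $\mathrm{tp}_m(\mathcal P)$ for the set of $m$-types of the members of $\mathcal P$.

**Lemma 5.4.** *Given a generator $T$ and numbers $k,m,s$, one can compute an enrichment $T^+$ and MSO formulae $\chi_t$, indexed by $m$-types of codes, with the following property. For each $s$-tuple $\bar F$ of finite sets there is a $k$-presentation $\mathcal P_{\bar F}$ of $\{(T,\bar F)\}$ such that*
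$$t\in\mathrm{tp}_m(\mathcal P_{\bar F})\iff T^+\models\chi_t(\bar F).$$

*Proof.* We use induction on the level. First we find $T^+$ and $k$-presentations $\mathcal Q_w$ of the classes $\{T{\restriction}_w\}$ such that the letter of $w$ in $T^+$ determines $\mathrm{tp}_m(\mathcal Q_w)$. For a finite tree this is immediate.

Suppose that $T$ is a marking of $W(T^-)$, and let $w$ lie over $u$. Let $\kappa$ be the type of the context of $W(T^-)$ above $w$, taken for the rank of the marking formulae. By Fact 3.1, the colors in $T{\restriction}_w$ are defined inside $W(T^-,u)$ by formulae depending only on $\kappa$. So $T{\restriction}_w$ is the only coloring of $W(T^-,u)$ that satisfies a certain sentence $\theta_\kappa$.

Apply Lemma 4.2 to $\theta_\kappa$ and the class $\{(T^-,\{u\})\}$, with $\rho$ defining $u$. Then erase the letter component that records $u$. This gives an operation $\Phi_\kappa$, independent of $u$, and we use a common $\ell$ for all $\kappa$. By Fact 2.1 there is a computable $m'$ such that $\kappa$ and $\mathrm{tp}_{m'}(\mathcal P)$ determine $\mathrm{tp}_m(\Phi_\kappa(\mathcal P))$ for every $\mathcal P$.

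Apply the induction hypothesis to $T^-$ and $\ell,m',1$, and put $\mathcal Q_w=\Phi_\kappa(\mathcal P_{\{u\}})$. In the enrichment of $T^-$, mark each $u$ with $\mathrm{tp}_{m'}(\mathcal P_{\{u\}})$. Then apply $W$, and mark each $w$ with its color in $T$ and with $\kappa$. The result is $T^+$.

Now let $\bar F$ be given, and let $Y$ be the finite set of all ancestors of its elements. Split $(T,\bar F)$ at the nodes of $Y$, from the root downwards. The remaining pieces are trivial contexts and finitely many subtrees $T{\restriction}_w$ disjoint from $\bar F$. Let $\mathcal P_{\bar F}$ consist of the codes obtained by continuing, in each such subtree, with any code from $\mathcal Q_w$.

This class is sound because each $\mathcal Q_w$ is. It is complete because each $\mathcal Q_w$ is, and every virtual node either belongs to $Y$ or lies in one of these finitely many subtrees. By Fact 3.1 applied to codes, $\mathrm{tp}_m(\mathcal P_{\bar F})$ is computed bottom-up over $Y$ from the sets $\mathrm{tp}_m(\mathcal Q_w)$. The formulae $\chi_t$ describe this finite computation. ∎

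*Proof of Theorem 5.3.* By Facts 2.2 and 2.3, $T$ is interpreted without parameters in a generator $S$. Translate $\varphi$ to a formula on $S$. We eliminate occurrences of $\mathsf L$ one at a time, enriching $S$ at each step.

Consider an innermost occurrence $\mathsf L[\iota].\psi$, with free variables $\bar F$; we treat nodes as singleton sets. The walks that only go down form a copy of $(S,\bar F)$ inside its tree of walks. Turning the parameters of $\iota$ into colors, we can therefore write $\iota(S,\bar F)=\iota'(\mathcal K')$. Here $\iota'$ has no parameters, and $\mathcal K'$ is the class of colorings of that tree of walks.

By Lemmata 4.2 and 3.4, there are a number $\ell$ and a composition $\Psi$ of interpretations and an unfolding, both independent of $\bar F$, such that
$$\mathrm{Lim}(\iota(S,\bar F))=\Psi(\mathcal P)$$
for every $\ell$-presentation $\mathcal P$ of $\{(S,\bar F)\}$. By Fact 2.1, whether this class contains a model of $\psi$ is determined by $\mathrm{tp}_m(\mathcal P)$ for a computable $m$. Lemma 5.4 now expresses the occurrence by an MSO formula on an enrichment of $S$.

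In the end we have an MSO formula on a generator, which proves (1). The marked tree in (2) is interpreted in this generator without parameters. The marked trees in (3) form a nonempty class interpreted in it with a parameter, so by Theorem 5.2 we can find one that is a Caucal structure. In both cases Fact 2.2 provides the scheme. ∎

## 6. Unsafe schemes

We now prove Theorem 1.2. The scheme builds rows of cells, in which every cell points to some cell of the neighboring row. In a limit, an MSO condition forces the pointers to form a grid from some row on. The reason is the following lemma, where $[n]=\{1,\dots,n\}$ and "almost all" means "all but finitely many".

**Lemma 6.1.** *Let $n_r\ge1$ and $f_r\colon[n_r]\to[n_{r+1}]$ for $r\in\mathbb N$. Suppose that for every sequence $(j_r)_r$ with $j_r\in[n_r]$,*
$$j_{r+1}<f_r(j_r)\text{ infinitely often}\iff j_{r+1}>f_r(j_r)\text{ infinitely often}.$$
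*Then for almost all $r$ we have $n_{r+1}=n_r$, and $f_r$ is the identity.*

*Proof.* We show by induction on $j\ge1$ that one of the following holds:

- (a) $n_r<j$ for almost all $r$;
- (b) $n_r\ge j$ and $f_r(j)=j$ for almost all $r$.

If (a) holds for a smaller number, then it holds for $j$. So assume that (b) holds for all smaller numbers.

Suppose that $f_r(j)=j'$ for some $j'<j$ and infinitely many $r$. Put $j_r=j$ for these $r$, and $j_r=j'$ for all other large $r$. Then $f_r(j_r)=j'\le j_{r+1}$ for almost all $r$, with strict inequality infinitely often. This contradicts the assumption.

Hence, for almost all $r$, if $n_r\ge j$ then $f_r(j)\ge j$, and so $n_{r+1}\ge j$. If (a) fails, it follows that $n_r\ge j$ and $f_r(j)\ge j$ for almost all $r$. The assumption, applied to a sequence that is eventually equal to $j$, then gives (b).

If (a) holds for some $j$, the least such $j$ yields the lemma. Otherwise $n_r$ tends to infinity. By symmetry between left and right, there are then $r_0<r_1<\cdots$ such that $f_r(n_r-j)=n_{r+1}-j$ for all $r\ge r_j$. Put $j_r=n_r-j$ for $r_j\le r<r_{j+1}$. Then $j_{r+1}\le f_r(j_r)$ for almost all $r$, with strict inequality infinitely often, which is again a contradiction. ∎

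Fix a deterministic Turing machine $M$ with an undecidable halting problem. Assume that its tape is one-way infinite and that the head never leaves it on the left. Write configurations as words over the alphabet $\Theta$ of tape symbols and state–symbol pairs. For each $a\in\Theta$ we use a ternary letter $a$ and binary letters $L_a,R_a$. We also use a nullary letter $e$.

A *row* over a set $V$ of trees is a nonempty sequence $(a_1,v_1)\cdots(a_n,v_n)$ with $a_j\in\Theta$ and $v_j\in V$. Its *cells* are the trees $c_j=a_j\langle l_{j-1},v_j,r_{j+1}\rangle$, where
$$l_0=r_{n+1}=e,\qquad l_j=L_{a_j}\langle l_{j-1},v_j\rangle,\qquad r_j=R_{a_j}\langle r_{j+1},v_j\rangle.$$
We call $j$ the *position* of $c_j$, the trees $v_1,\dots,v_n$ its *pointers*, and $a_1\cdots a_n$ its *word*. A cell determines its position and its entire row. A *finite cell* is a cell of the last row in a finite sequence of rows, where the first row is over $\{e\}$ and each further row is over the cells of the preceding one.

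The scheme represents a set of trees by a term of sort $\beta=(\mathsf o\to\mathsf o)\to\mathsf o$, which passes each member of the set to a continuation. This fixes a choice before it is copied; Uezato [Uez26] uses the same device under the name of pools. The rules are
$$\begin{aligned}
S&=F\,(\lambda k.\,k\,e)\,(\lambda z.\lambda k.\,e)\,e,\\
F\,P\,Q\,l&=\mathsf{br}\Big\langle P\,(\lambda v.v),\ \ F\,(Q\,e)\,(\lambda z.\lambda k.\,e)\,e,\ \ \big(P\,(\lambda v.\,F\,P\,(N_a\,Q\,l\,v)\,(L_a\langle l,v\rangle))\big)_{a\in\Theta}\Big\rangle,\\
N_a\,Q\,l\,v\,z\,k&=\mathsf{br}'\big\langle k\,(a\langle l,v,z\rangle),\ \ Q\,(R_a\langle z,v\rangle)\,k\big\rangle.
\end{aligned}$$
Here $P$ has sort $\beta$, $Q$ has sort $\mathsf o\to\beta$, $k$ has sort $\mathsf o\to\mathsf o$, and $l,v,z$ have sort $\mathsf o$. So the scheme has order 3.

In a call $F\,P\,Q\,l$, the term $P$ represents the cells of the last completed row, or initially the set $\{e\}$. If the row under construction has $n$ entries, then $l=l_n$, and $Q\,z$ represents its cells with $z$ in place of $r_{n+1}$. The children of $\mathsf{br}$ respectively output the members of $P$, complete the row, and append an entry to it. Consequently, in the generated tree $T$, the subtrees with root letter in $\Theta$ are exactly the finite cells.

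Call a node with letter in $\Theta$ a *cell node*. For an input $w$ of $M$, let $\psi_w$ be an MSO sentence stating the following.

1. The structure is a tree in which every node has all the children prescribed by its letter. The root, the middle child of each cell node, and the second child of each $L$- or $R$-node are cell nodes.
2. A branch has infinitely many $L$-nodes if and only if it has infinitely many $R$-nodes.
3. Let $c$ be a cell node with middle child $c'$. If the word of $c$ contains a halting state, then the word of $c'$ is the initial configuration on $w$, padded with blanks. Otherwise, the letter of $c'$ is obtained by the local rule of $M$ from the letter of $c$ and its two neighbors in the word of $c$. A missing neighbor counts as a blank.
4. On the branch of middle children, infinitely many words contain a halting state.

Suppose that $M$ halts on $w$ within $n$ tape cells, where $n\ge|w|$. Take an infinite sequence of rows of length $n$ whose words repeat this computation forever, with the $j$-th pointer of each row being the $j$-th cell of the next row. Any cell of the top row satisfies $\psi_w$. In particular, (2) holds because a branch cannot move left infinitely often within $n$ positions without also moving right infinitely often, and conversely. Up to any given depth, this tree agrees with a finite cell. It is therefore a limit of $\{T\}$.

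Conversely, suppose that a limit $U$ of $\{T\}$ satisfies $\psi_w$. By (1), it agrees with some finite cell up to any given depth. By (2), all chains of $L$-nodes and of $R$-nodes in it are finite.

In a finite cell, any two cell nodes with the same number of cell nodes above them have the same row. The same is true in $U$, since a difference would be visible at a finite depth. So $U$ has rows numbered $0,1,\dots$ from the root. Let $n_r$ be the length of row $r$, and let $f_r(j)$ be the position of its $j$-th pointer.

A sequence $(j_r)_r$ describes the branch that follows the $j_r$-th pointer in each row $r$. In row $r+1$, this branch passes $L$-nodes exactly when $j_{r+1}<f_r(j_r)$, and $R$-nodes exactly when $j_{r+1}>f_r(j_r)$. By (2) and Lemma 6.1, almost all $f_r$ are identities. From some row on, every position is therefore the position of a cell node, and (3) relates equal positions of consecutive rows.

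By (4), one of these rows contains a halting state, so the next row is the initial configuration on $w$. The following rows trace the computation of $M$. The head cannot leave the row, since then no later row would contain a state. By (4) again, the computation reaches a halting state.

Thus $M$ halts on $w$ if and only if some limit of $\{T\}$ satisfies $\psi_w$. This proves Theorem 1.2. ∎

The models of $\psi_w$ considered above belong to the closure of the set of subtrees of $T$, so Corollary 5.1(2) also fails without safety. We leave open whether Theorem 1.1 holds for unsafe schemes of order 2. Our reduction quantifies over all branches of a limit tree, so it also leaves open whether MSO is decidable on the closures of unsafe *word* languages.

## Appendix A. Proof of Fact 2.3

We use the fact that MSO-definable binary relations on trees can be recognized along shortest paths, once the tree is suitably marked [BE97, CW03]. We include the argument.

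We proceed by induction on the level. At level $0$, represent each structure by a finite tree with one node per element, and give every element of every structure its own letter.

For the induction step, consider a class $\iota(\mathrm{Unf}(\iota_0(\mathcal K)))$, where $\mathcal K$ is a tower and $\iota_0$ has no parameters. We may discard from $\mathcal K$ the trees on which $\iota_0$ has no output. Let $k$ bound the ranks of the formulae of $\iota_0$. Let $\mu(T)$ be the marking of $T$ that records at each node its last direction, the $k$-type of the context above it, and the $k$-types of the subtrees at its children.

For nodes $u,v$, the type of $(T,u,v)$ is obtained by Fact 3.1 from the markings on the shortest walk between them. We compose types upwards from $u$ and from $v$ to their meet, and then apply the context above the meet. Hence every binary formula of $\iota_0$ is equivalent to a regular property of the sequence of moves and letters on this walk. Every unary formula depends only on the letter of the node in $\mu(T)$. Being a shortest walk is a regular property as well.

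Number the edge relations by positive integers. We encode a path of $\iota_0(T)$ by a node of $W(\mu(T))$ as follows. First take the shortest walk to the root of the graph, followed by $\mathtt 1$. Then, for each step along the $j$-th relation, take the shortest walk to its target, followed by $\mathtt 0^j\mathtt 1$.

This encoding is injective. By the previous paragraph, its image and the relations of the unfolding are MSO-definable in $W(\mu(T))$. Thus
$$\mathrm{Unf}(\iota_0(T))=\iota_1(W(\mu(T)))$$
for an interpretation $\iota_1$ without parameters. The trees $\mu(T)$ form a tower of the same level as $\mathcal K$. Turning the parameters of $\iota\circ\iota_1$ into colors gives the first assertion.

If we start with one structure and use no parameters, the construction uses only markings, so it yields a generator. Conversely, generators are Caucal structures, since $W(T)$ is the unfolding of a graph interpreted in $T$. ∎
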